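\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}

\title{Ranks and sub-sampling under independence:\\
a short proof, using one change of basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dependence in a multivariate sample can be estimated by counting the
vectors of ranks of its sub-samples. For independent components, Collet gave
the asymptotic mean and variance of the squared $L^2$~error of this estimator,
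by a long calculation that relies on computer algebra. We give a short
elementary proof, valid for every dimension and every sub-sample size. One
change of basis makes the limiting covariance diagonal, and the constants of
the theorem are then sums over half a row of Pascal's triangle. The proof
corrects one sign in the published variance, and it also yields a rate of
convergence and the limit distribution.

\medskip\noindent
\textbf{Keywords:} $U$-statistics, ranks, sub-sampling, Bernstein polynomials

\noindent
\textbf{AMS Subject Classification:} 62G20, 62G30, 62G09
\end{abstract}

\section{Introduction}
The purpose of this note is to simplify the proof of the main theorem of
\citet[Theorem~3.3]{collet13}. It concerns an estimator proposed in
\citet{collet07}: one ranks the observations inside every sub-sample of
size~$m$, and records how often each vector of ranks occurs. When the
$d$~components are independent, the theorem gives in closed form the limiting
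mean and variance of the squared distance~$T$ between these frequencies and the
uniform law.

The original proof, which is the only one we know, works cell by cell in the
space of ranks. It splits the covariance of two cells into six kinds of
integrals, and recombines them through a table of twelve sums. These sums need
three binomial identities, of which the last is proved by computer. The moments
of~$T$ are then read from a Gaussian limit, and their convergence is not
discussed. We keep the starting point of that proof, which is to condition a
$U$-statistic on one observation, but we apply it in a basis where all the
limiting cross-covariances vanish.

The ingredients have a long history. Splitting a quadratic statistic into
orthogonal components is classical \citep{dk72}, also for independence tests
\citep{deheuvels81,kl99}. The $m\times m$ matrix that we diagonalize is the
transition matrix of the beta-binomial Gibbs sampler. Its eigenvalues, and the
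triangularity argument that we use to find them, are in
\citet[Proposition~1.1]{dks08}; they are also the eigenvalues of the
Bernstein--Durrmeyer operator \citep{derriennic81}. Computing moments of
$U$-statistics by counting overlaps goes back to \citet{hoeffding48}. We prove
the two tools that we borrow, in Appendix~\ref{tools}.

For $d=2$, the estimator is a linear function of the pattern frequencies of a
random permutation. \citet{jnz15} prove that these are jointly asymptotically
normal, with convergence of moments, and write their covariances with Bernstein
polynomials; see also \citet[Lemma~5]{schein26}. \citet{ez20} diagonalizes the
covariance for patterns of length at most~6, and \citet{ezlt20} use discrete
orthogonal polynomials for the analogous problem on words. To our knowledge,
these papers do not evaluate the moments of~$T$.

Our contribution can be summarized as follows:
\begin{itemize}
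  \item The six integrals are replaced by one orthogonality relation, and the
  twelve sums by one use of the binomial theorem.
  \item No computer algebra and no limit theorem is needed. The moments
  themselves are shown to converge, with error $O(1/n)$.
  \item The published variance has one wrong sign and is false as printed. We
  prove the theorem with this sign corrected, under the same hypotheses.
  \item The same computation identifies the limit distribution of~$nT$.
\end{itemize}

\section{Description of the statistic}
\subsection{Notation and principles}\label{notation}
We fix integers $m\ge2$ and $d\ge1$, and write $[m]=\{1,\dots,m\}$. Let
$\bX(1),\dots,\bX(n)$ be independent copies of a vector
$\bX=(X_1,\dots,X_d)$ with continuous marginals, so that there are almost
surely no ties. A sub-sample is a subset $A\subset[n]$ with $m$~elements. For
$i\in A$, let $R_l(i,A)$ be the rank of $X_l(i)$ among the values $X_l(i')$,
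$i'\in A$, and let $\bR(i,A)=(R_1(i,A),\dots,R_d(i,A))$. The estimator and the
distance are
\begin{gather*}
  \hat P_n(\br)=\frac{1}{m\binom nm}\sum_{A}\sum_{i\in A}\Ind{\bR(i,A)=\br},
  \qquad
  T=m^d\sum_{\br\in[m]^d}\bigl(\hat P_n(\br)-m^{-d}\bigr)^2 .
\end{gather*}
Each sub-sample is counted once, as in \citet[Section~2.2 and
Appendix~B.1]{collet13}, so $\hat P_n$ sums to~1. If the components are
independent, each $\bR(i,A)$ is uniform on~$[m]^d$, and $m^{-d}$ is the mean of
$\hat P_n(\br)$.

If a value $x\in[0,1]$ is ranked together with $m-1$ independent uniform
variables, it receives rank~$r$ with probability
\begin{gather*}
  b_r(x)=\binom{m-1}{r-1}x^{r-1}(1-x)^{m-r}.
\end{gather*}
The principle of the proof is to expand $\hat P_n$, in each coordinate, on the
eigenvectors of the symmetric matrix
\begin{gather*}
  M_{rs}=m\int_0^1b_r(x)\,b_s(x)\,dx,\qquad r,s\in[m].
\end{gather*}
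Its rows sum to~1, because $\sum_sb_s=1$ and $mb_r$ is a beta density. We
denote its eigenvalues by $\lambda_0=1,\lambda_1,\dots,\lambda_{m-1}$. They are
computed in Proposition~\ref{spectrum}.

\subsection{Examples}\label{examples}
Two small cases will serve as checks.
\begin{itemize}
  \item If $d=1$, every sub-sample contains each rank exactly once, so $T=0$.
  \item If $m=d=2$, then $\hat P_n$ equals $(1+\tau)/4$ on the diagonal and
  $(1-\tau)/4$ elsewhere, where $\tau$ is Kendall's coefficient. So $T=\tau^2$.
  Under independence $\sqrt n\,\tau$ is asymptotically normal with
  variance~$4/9$, and the square of this limit has mean~$4/9$ and
  variance~$32/81$.
\end{itemize}

\section{Theoretical results}
We use Collet's constants
\begin{gather*}
  S_1=\frac{m\,4^{m-1}}{(2m-1)\binom{2m-2}{m-1}},
  \qquad
  S_2=\frac{m^2\binom{4m-3}{2m-2}}{\left((2m-1)\binom{2m-2}{m-1}\right)^2}.
\end{gather*}

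\begin{theorem}\label{main}
Let $\bX$ have independent components and continuous marginals. For fixed $m$
and~$d$, as $n\to\infty$,
\begin{gather*}
  n\,\E(T)=E_{m,d}+O(1/n),\qquad n^2\,\V(T)=V_{m,d}+O(1/n),
\end{gather*}
where
\begin{align*}
  E_{m,d}={}&S_1^d-m^2+2(m-1)\left(\frac{m-S_1}{m-1}\right)^d
     +(m-1)^2\left(\frac{m^2-2m+S_1}{(m-1)^2}\right)^d,\\
  V_{m,d}={}&2S_2^d-2m^4+8(m-1)\left(\frac{m-S_2}{m-1}\right)^d
     +12(m-1)^2\left(\frac{m^2-2m+S_2}{(m-1)^2}\right)^d\\
   &+8(m-1)^3\left(\frac{m^3-3m^2+3m-S_2}{(m-1)^3}\right)^d\\
   &+2(m-1)^4\left(\frac{m^4-4m^3+6m^2-4m+S_2}{(m-1)^4}\right)^d.
\end{align*}
\end{theorem}

The proof, in Appendix~\ref{proof}, obtains both limits from a single family of
numbers. For $\bk\in\{0,\dots,m-1\}^d$, let $|\bk|$ be the number of non-zero
entries of~$\bk$, and put
\begin{gather}\label{mu}
  \theta=-\frac1{m-1},\qquad w_j=1+(m-1)\theta^j,\qquad
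  \mu_\bk=w_{|\bk|}^2\prod_{l=1}^d\lambda_{k_l}.
\end{gather}

\begin{corollary}\label{law}
Under the same hypotheses, $nT$ converges in distribution to
$\sum_{\bk\ne\bz}\mu_\bk Z_\bk^2$, where the $Z_\bk$ are independent standard
normal variables. Moreover,
\begin{gather*}
  E_{m,d}=\sum_{j=2}^d\binom djw_j^2\,(S_1-1)^j,\qquad
  V_{m,d}=2\sum_{j=2}^d\binom djw_j^4\,(S_2-1)^j .
\end{gather*}
\end{corollary}

\paragraph*{What differs from the published limits?}
Only one sign differs: \citet{collet13} has $m^3-3m^2+3m+S_2$ where we have
$m^3-3m^2+3m-S_2$. The slip comes from the last of the twelve sums in
Appendix~C.2 of that paper. The examples of subsection~\ref{examples} confirm
the correction. For $d=1$, where $T=0$, the printed variance is $16S_2$, while
$V_{m,1}=0$. For $m=d=2$, it is $5792/81$, while $V_{2,2}=32/81$.

\paragraph*{Growth with the dimension}
Since $|w_j-1|\le1/(m-1)$ for $j\ge2$, Corollary~\ref{law} gives, uniformly
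in~$d$,
\begin{gather*}
  V_{m,d}=2\bigl(S_2^d-1-d(S_2-1)\bigr)\bigl(1+O(1/m)\bigr),
\end{gather*}
and $S_2\sim\sqrt{\pi m/8}$ by Stirling's formula. For fixed~$d$ and large~$m$,
the wrong sign adds a quantity equivalent to $16dS_2$. This turns the term
$-2dS_2$ into $14dS_2\sim7\sqrt{\pi/2}\,d\sqrt m$, which is the linear term of
\citet[Corollary~3.4]{collet13}. The almost linear growth in small dimensions
reported there is thus an effect of the sign.

\section{Comparison with the published simulations}
Table~\ref{sims} compares both formulas with the variances simulated in
\citet[Table~4]{collet13} for $m=10$ and $n=10^4$. We read the entries of that
table as variances of $T/m^d$, since this scaling reproduces the ratios printed
beside them. The simulations use 200~replications and randomly drawn
sub-samples, so only rough agreement can be expected. These values are much
closer to the corrected formula.

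\begin{table}[ht]
\centering
\caption{Values of $n^2\,\V(T)$ for $m=10$.}\label{sims}
\smallskip
\begin{tabular}{@{}crrr@{}}\toprule
$d$ & simulated & Theorem~\ref{main} & printed formula\\\midrule
2 & 7.8 & 3.5 & 69.9\\
3 & 17 & 12.8 & 112.5\\
4 & 44 & 33.0 & 166.1\\
5 & 81 & 74.4 & 241.0\\\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Proofs of Theorem~\ref{main} and Corollary~\ref{law}}\label{proof}
Applying to each component its distribution function almost surely preserves
the ranks. So we may take $\bX$ uniform on $[0,1]^d$.

\subsection{The change of basis}
Choose eigenvectors $\phi_0=1,\phi_1,\dots,\phi_{m-1}$ of~$M$, with
$M\phi_k=\lambda_k\phi_k$, orthonormal for the uniform law on~$[m]$. The
products $\phi_\bk(\br)=\prod_l\phi_{k_l}(r_l)$ form an orthonormal basis for
the uniform law on~$[m]^d$. For this law, the function $m^d\hat P_n-1$ has
mean~0 and squared norm~$T$. Parseval's identity gives
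\begin{gather}\label{parseval}
  T=\sum_{\bk\ne\bz}U_\bk^2,\qquad
  U_\bk=\sum_\br\hat P_n(\br)\phi_\bk(\br)=\binom nm^{-1}\sum_Ah_\bk(A),
\end{gather}
where $h_\bk(A)=\frac1m\sum_{i\in A}\phi_\bk(\bR(i,A))$. This kernel is a
bounded symmetric function of the observations in~$A$. For $\bk\ne\bz$ it is
centred, since $\bR(i,A)$ is uniform.

\subsection{The covariance is diagonal}
Take $A=[m]$ and condition on $\bX(1)=\bx$. The rank $R_l(1,A)$ then equals~$r$
with probability $b_r(x_l)$, so $\phi_k(R_l(1,A))$ has conditional mean
$\psi_k(x_l)$, where $\psi_k=\sum_r\phi_k(r)\,b_r$. We have $\psi_0=1$ and, by
the definition of~$M$,
\begin{gather}\label{orth}
  \int_0^1\psi_k\psi_{k'}=\frac1m\sum_{r,s}\phi_k(r)M_{rs}\phi_{k'}(s)
  =\lambda_k\Ind{k=k'}.
\end{gather}

The other observations are handled by symmetry. In each coordinate the ranks
are a permutation of~$[m]$, so for $k\ne0$
\begin{gather*}
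  \sum_{i=1}^m\phi_k(R_l(i,A))=\sum_{r=1}^m\phi_k(r)=0 .
\end{gather*}
The $m-1$ terms with $i\ne1$ have the same conditional mean, which must
therefore be $-\psi_k(x_l)/(m-1)=\theta\,\psi_k(x_l)$.

The $d$~coordinates remain independent under the conditioning. Hence
$\phi_\bk(\bR(i,A))$ has conditional mean $\prod_l\psi_{k_l}(x_l)$ if $i=1$,
and $\theta^{|\bk|}$ times this product if $i\ne1$. Summing over~$i$, we get
\begin{gather*}
  g_\bk(\bx):=m\,\E\bigl(h_\bk(A)\mid\bX(1)=\bx\bigr)
  =w_{|\bk|}\prod_{l=1}^d\psi_{k_l}(x_l).
\end{gather*}
By \eqref{orth} and~\eqref{mu}, it follows that
\begin{gather}\label{diag}
  \E\bigl(g_\bk(\bX)\,g_{\bk'}(\bX)\bigr)=\mu_\bk\Ind{\bk=\bk'}.
\end{gather}
Proposition~\ref{moments}, applied to~\eqref{parseval}, now gives
\begin{gather}\label{limits}
  n\,\E(T)=\sum_{\bk\ne\bz}\mu_\bk+O(1/n),\qquad
  n^2\,\V(T)=2\sum_{\bk\ne\bz}\mu_\bk^2+O(1/n).
\end{gather}

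\subsection{Summation}
Let $p\in\{1,2\}$. By Proposition~\ref{spectrum},
$\sum_{k\ne0}\lambda_k^p=S_p-1$. We expand $w_{|\bk|}^{2p}$ by the binomial
theorem, and the sum over all~$\bk$ then factorizes over the coordinates:
\begin{align*}
  \sum_\bk\mu_\bk^p
  &=\sum_{t=0}^{2p}\binom{2p}t(m-1)^t\sum_\bk\theta^{t|\bk|}\prod_{l=1}^d\lambda_{k_l}^p\\
  &=\sum_{t=0}^{2p}\binom{2p}t(m-1)^t\bigl(1+\theta^t(S_p-1)\bigr)^d\\
  &=\sum_{t=0}^{2p}\binom{2p}t(m-1)^t
    \left(\frac{(m-1)^t+(-1)^t(S_p-1)}{(m-1)^t}\right)^d .
\end{align*}
After removing $\mu_\bz^p=m^{2p}$, this is, term by term, $E_{m,d}$ for $p=1$
and $V_{m,d}/2$ for $p=2$. With~\eqref{limits}, Theorem~\ref{main} is proved.
\qed

\subsection{Corollary~\ref{law}}
Grouping the indices by the value $j=|\bk|$ gives instead
$\sum_{\bk\ne\bz}\mu_\bk^p=\sum_{j=1}^d\binom djw_j^{2p}(S_p-1)^j$, and
$w_1=0$. For the limit distribution, and only there, we use the central limit
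theorem of \citet[Theorem~7.1]{hoeffding48}: in the setting of
Proposition~\ref{moments}, the vector $(\sqrt n\,U_\alpha)_\alpha$ converges in
distribution to a centred normal vector, with possibly singular covariance
matrix $(\sigma_{\alpha\beta})$. The claim follows from \eqref{parseval}
and~\eqref{diag}. \qed

\section{Tools for the proof of Theorem~\ref{main}}\label{tools}
\subsection{Half a row of Pascal's triangle}
\begin{proposition}\label{spectrum}
The eigenvalues of~$M$ are $\lambda_k=\binom{2m-1}{m+k}\big/\binom{2m-1}{m}$,
for $0\le k\le m-1$. They satisfy $\sum_k\lambda_k=S_1$ and
$\sum_k\lambda_k^2=S_2$.
\end{proposition}

\begin{proof}
The polynomials $f_k(s)=(s-1)\cdots(s-k)$, $0\le k\le m-1$, form a basis of the
functions on~$[m]$. The factorial moments of the binomial law and the moments
of the beta law are
\begin{gather*}
  \sum_sf_k(s)\,b_s(x)=(m-1)\cdots(m-k)\,x^k,\qquad
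  m\int_0^1x^kb_r(x)\,dx=\frac{r(r+1)\cdots(r+k-1)}{(m+1)\cdots(m+k)}.
\end{gather*}
So $(Mf_k)(r)$ is a polynomial in~$r$ of degree~$k$, with leading coefficient
\begin{gather*}
  \frac{(m-1)\cdots(m-k)}{(m+1)\cdots(m+k)}
  =\binom{2m-1}{m+k}\bigg/\binom{2m-1}{m}.
\end{gather*}
Thus $M$ is triangular in the basis $(f_k)$, with these numbers on the
diagonal. The numerators $\binom{2m-1}{m+k}$ make up one half of the symmetric
row $2m-1$ of Pascal's triangle. Their sum is $\frac12\,2^{2m-1}=4^{m-1}$, and
the sum of their squares is $\frac12\binom{4m-2}{2m-1}=\binom{4m-3}{2m-2}$.
Since $\binom{2m-1}m=\frac{2m-1}m\binom{2m-2}{m-1}$, we obtain $S_1$ and~$S_2$.
\end{proof}

\subsection{Overlaps of sub-samples}
\begin{proposition}\label{moments}
Let $(h_\alpha)$ be a finite family of bounded, symmetric, centred functions of
$m$~observations. Put
\begin{gather*}
  U_\alpha=\binom nm^{-1}\sum_Ah_\alpha(A),\qquad
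  g_\alpha(\bx)=m\,\E\bigl(h_\alpha([m])\mid\bX(1)=\bx\bigr),
\end{gather*}
and $\sigma_{\alpha\beta}=\E(g_\alpha(\bX)g_\beta(\bX))$. Then
$D=\sum_\alpha U_\alpha^2$ satisfies
\begin{gather*}
  n\,\E(D)=\sum_\alpha\sigma_{\alpha\alpha}+O(1/n),\qquad
  n^2\,\V(D)=2\sum_{\alpha,\beta}\sigma_{\alpha\beta}^2+O(1/n).
\end{gather*}
\end{proposition}

\begin{proof}
A product of $q$ of the $U_\alpha$ is an average of bounded terms, indexed by
the $q$-tuples of sub-samples. A term has mean~0 if one of its sub-samples
meets none of the others. The tuples whose union has at most $qm-t$ elements
are a fraction $O(n^{-t})$ of all tuples.

Take $q=2$. Up to $O(n^{-2})$, only the pairs with $|A\cap A'|=1$ contribute.
They are a fraction
\begin{gather*}
  \pi_n=m\binom{n-m}{m-1}\bigg/\binom nm=\frac{m^2}n+O(n^{-2})
\end{gather*}
of all pairs, and conditioning on the shared observation gives
$\E(h_\alpha(A)h_\beta(A'))=\sigma_{\alpha\beta}/m^2$. So
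$n\,\E(U_\alpha^2)=\sigma_{\alpha\alpha}+O(1/n)$, which proves the first
formula.

Take $q=4$, and join two of the four sub-samples when they meet. If this graph
has no isolated vertex, then it is either connected, in which case the union
has at most $4m-3$ elements, or made of two disjoint edges. So, up to
$O(n^{-3})$, the only contribution comes from two mutually disjoint pairs, each
sharing exactly one observation. For each of the three pairings these tuples
are a fraction $\pi_n^2+O(n^{-3})$, because two such pairs that meet have a
union of at most $4m-3$ elements. Disjoint pairs give independent factors, so
\begin{gather*}
  n^2\,\E(U_\alpha^2U_\beta^2)
  =\sigma_{\alpha\alpha}\sigma_{\beta\beta}+2\sigma_{\alpha\beta}^2+O(1/n).
\end{gather*}
Subtracting $n^2\,\E(U_\alpha^2)\E(U_\beta^2)$ and summing over $\alpha$
and~$\beta$ proves the second formula.
\end{proof}

\end{document}
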